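# A Sharp Memory Threshold for Linear Bandits in Subspace Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menickelly proposed choosing the search directions of a subspace optimization method by a linear upper confidence bound (UCB) rule that remembers only its last $M$ directional derivatives. We ask how large $M$ must be for this rule to find a gradient in $\mathbb R^d$. The known regret bounds require $M$ to be at least of order $d$.

We show that the threshold is $\frac{\pi}{2}\sqrt d$. Suppose that the gradient drifts slowly, its norm is known, and ties are broken uniformly. If $M/\sqrt d\to\mu$, then the window captures a fraction of the squared gradient norm that tends to $(1-\pi^2/4\mu^2)_+$. This determines the limiting regret per iteration, which is the same for every fixed regularizer. A window of order $\sqrt d$ tracks relative drifts of order $1/d$ per iteration, and no policy can track drifts of larger order. We also give a version that needs only an initial bound on the gradient norm and, after a transient, is well aligned in every iteration.

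## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a smooth function, to be minimized with one directional derivative per iteration. Write $\nabla_k=\nabla f(x_k)$. The decrease guaranteed along a unit vector $s_k$ depends on its alignment with $\nabla_k$, and a uniformly random direction has a cosine of only about $d^{-1/2}$. Menickelly [1] treats the choice of $s_k$ as a nonstationary linear bandit problem with instantaneous regret $\|\nabla_k\|-|\langle\nabla_k,s_k\rangle|$, and proposes the following method.

> **Algorithm 1 (sliding-window UCB, [1, Algorithm 2]).** Fix a memory $M$ and a regularizer $\lambda>0$. For $k=1,2,\dots$:
>
> 1. With $J_k=\{j:\max(1,k-M)\le j<k\}$, set $C_k=\lambda I+\sum_{j\in J_k}s_js_j^\top$ and $g_k=C_k^{-1}\sum_{j\in J_k}r_js_j$.
> 2. Given $U_k\ge\|\nabla_k\|$, choose
> $$s_k\in\arg\max_{\|s\|=1}\ g_k^\top s+\sqrt\lambda\,U_k\|s\|_{C_k^{-1}}.\tag{1}$$
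> 3. Observe $r_k=\langle\nabla_k,s_k\rangle$ and set $x_{k+1}=x_k-\alpha_kr_ks_k$.

Here $\|s\|_A^2=s^\top As$. Our $M$ counts the stored pairs, so it exceeds the parameter of [1] by one. Until Section 4, the gradients may be any sequence with the following property.

**Assumption 1.** The vector $\nabla_k$ and the number $U_k>0$ may depend on the past, but are fixed before $s_k$ is drawn. For all $k$,
$$\|\nabla_k\|\le U_k,\qquad\|\nabla_{k+1}-\nabla_k\|\le\delta U_k,\qquad|U_{k+1}-U_k|\le\delta U_k.$$

The memory determines both the storage and the linear algebra cost of the method. How much of it is needed? Since $M$ independent random measurements capture on average a fraction $M/d$ of a squared norm, one might expect every window of length $o(d)$ to be useless.

### 1.1 Contributions

We find the asymptotically exact behavior of Algorithm 1 for $1\ll M\ll d$ and $\delta\ll M^{-2}$. Define
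$$\tau=\frac{\pi\sqrt d}{2M}.$$
Theorem 1 shows that the error of the gradient estimate settles at $\min\{\|\nabla_k\|,\tau U_k\}$. Thus the method learns a nonvanishing fraction of the gradient precisely above the threshold
$$M=\frac\pi2\,\frac{U_k}{\|\nabla_k\|}\,\sqrt d .$$
Corollary 1 gives the limiting regret on both sides of this threshold.

The reason is that each UCB direction contains a copy of the current estimate. Information therefore survives in the stored directions after the measurement that supplied it has been discarded. A new measurement adds about $(\text{error})^2/d$ to the squared norm of the estimate. We prove that discarding the oldest one removes only about $\pi^2U_k^2/4M^2$. The two rates balance when the error is $\tau U_k$.

Section 3.1 shows that our drift condition has the right order. Section 4 gives a computable rule for $U_k$ and a complexity bound for the resulting optimization method.

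### 1.2 Related Work

The closest result is [1, Theorem 1]. With $V_K=\sum_{k\le K}\|\nabla_{k+1}-\nabla_k\|$, it bounds the cumulative regret by
$$2M\sqrt{\frac{d(M+1)}{\lambda}}\,V_K+\Big(\frac{8\lambda d}{M}\log\Big(1+\frac M{\lambda d}\Big)\,K\sum_{k\le K}U_k^2\Big)^{1/2}.$$
Its proof uses $\|s\|_{C_k^{-1}}\le1$, so we read it with $\lambda\ge1$. For $M\le\lambda d$, the second term exceeds the trivial bound $\sum_k\|\nabla_k\|$. For $M>\lambda d$, the first exceeds $d^2V_K$. The bound is thus informative only for memory $\Omega(d)$ and relative drift $O(d^{-2})$. We obtain constant alignment with memory $O(\sqrt d)$ and drift of order $d^{-1}$.

Algorithm 1 descends from linear UCB [2] and its sliding-window version [3]; see [4] for recent progress on drifting linear bandits. Those works allow noisy rewards and general action sets. We know of no guarantee in that literature that is nontrivial for a window much shorter than the dimension.

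Reusing gradient information is an established idea. SEGA [5] maintains a running estimate. Meier et al. [6] put the previous estimate into the next sketch, a scheme analyzed further by Cheng, Wu, and Zhu [7]. Ghosh et al. [8] retain a guidance vector between refreshes. These methods preserve an estimate by design and need less storage than Algorithm 1. Our question concerns the UCB rule, which recomputes its estimate from the window alone.

The degeneracy in Lemma 1 is analogous to the hard case of the trust-region subproblem [9]. Lemma 4 uses the classical idea of comparing an order-preserving recursion with a traveling solution. Its constant is that of a discrete Wirtinger inequality of Fan, Taussky, and Todd [10].

## 2 Preliminaries

Assume $M<d$ throughout. Let $W_k=\operatorname{span}\{s_j:j\in J_k\}$, with orthogonal projector $P_k$. Let $h_k\in W_k$ be the minimum-norm least-squares solution of the equations $\langle h,s_j\rangle=r_j$, $j\in J_k$. Set
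$$A_k=\lambda C_k^{-1}\preceq I,\qquad a_k=\|h_k\|^2,\qquad\beta_k^2=U_k^2-h_k^\top A_kh_k .$$
The normal equations give $g_k=(I-A_k)h_k$. We call round $k$ *regular* if $\beta_k^2>0$, and then take $\beta_k>0$. In such a round, (1) has a closed-form solution.

**Lemma 1.** *In a regular round, the maximizers in (1) are exactly the vectors $t_k/\|t_k\|$ with*
$$t_k=h_k+\beta_ku_k,\qquad u_k\perp W_k,\quad\|u_k\|=1.$$

*Proof.* Drop the subscript. The matrix $B=I-A$ is positive semidefinite with kernel $W^\perp$. Put $N^2=h^\top Bh+U^2=\|h\|^2+\beta^2$. The objective is the inner product of $(B^{1/2}h,U)$, which has norm $N$, with the unit vector $(B^{1/2}s,\sqrt{1-s^\top Bs})$. It is therefore at most $N$, with equality exactly when $B^{1/2}s=B^{1/2}h/N$. This means $Ps=h/N$, and the unit vectors with that projection are the stated ones. ∎

The maximizers form a sphere, so a tie-breaking rule is needed. If $M\le d-2$ and the gradient is constant, an unfavorable rule can keep every $s_k$ orthogonal to it. We use the neutral rule.

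**Assumption 2.** In a regular round, $u_k$ is uniform on the unit sphere of $W_k^\perp$, conditionally on the past.

By symmetry, this holds for any rotation-equivariant exact solver of (1) with an isotropic random starting point. The implementation in [1, Section 4.3] uses projected gradient steps from a random point.

Suppose that all rounds so far are regular. Then any $M+1$ consecutive directions are linearly independent, and $h_k$ satisfies its equations exactly. With $\rho_i=\langle\nabla_i,t_i\rangle$, we obtain
$$\langle t_i,t_j\rangle=\langle t_i,h_j\rangle=\rho_i\qquad(0<j-i\le M).\tag{2}$$

To follow what is forgotten, we track all shorter windows at once. Let $h_k^m$ be the minimum-norm interpolant of the pairs with $\max(1,k-m)\le j<k$, and let $P_k^m$ project onto the span of their directions. For $0\le m\le M$ we have $h_k^m=P_k^mh_k$. Define
$$X_k^m=a_k-\|h_k^m\|^2,\qquad\eta_k^m=\langle\nabla_k-h_k^m,h_k^m\rangle,\qquad\sigma_k^m=\|P_k^m\nabla_k-h_k^m\| .$$
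Thus $X_k^m\ge0$, $X_k^0=a_k$, and $X_k^M=0$. The quantities $\eta_k^m$ and $\sigma_k^m$ measure staleness and vanish for a constant gradient. Finally, put
$$\xi_k=\langle\nabla_k,u_k\rangle,\qquad z_k=\xi_k+\frac{\eta_k^M}{\beta_k},\qquad\theta_k=1-\frac{z_k}{\beta_k},\qquad q_k=\|h_{k+1}^{M+1}\|^2-a_{k+1}\ge0 .$$
Then $\rho_k=a_k+\beta_kz_k$, and $q_k$ is the loss caused by discarding the oldest pair.

**Lemma 2.** *If rounds $1,\dots,k$ are regular, then for $0\le m<M$,*
$$a_{k+1}=a_k+z_k^2-q_k,\tag{3}$$
$$X_{k+1}^{m+1}=\frac{\theta_k^2X_k^m}{1+X_k^m/\beta_k^2}-q_k,\tag{4}$$
$$\eta_{k+1}^{m+1}=\frac{\theta_k\eta_k^m}{1+X_k^m/\beta_k^2}+\langle\nabla_{k+1}-\nabla_k,h_{k+1}^{m+1}\rangle,\tag{5}$$
$$\sigma_{k+1}^{m+1}\le\sqrt{(\sigma_k^m)^2+(\eta_k^m/\beta_k)^2}+\|\nabla_{k+1}-\nabla_k\|.\tag{6}$$

*Proof.* Fix $m\le M$, drop the subscript $k$, and write $X=X^m$ and $h^+=h_{k+1}^{m+1}$. Since $P^mt=h^m$, the vector $t-h^m$ is orthogonal to the previous $m$ directions and has squared norm $X+\beta^2$. Imposing the new equation $\langle h^+,t\rangle=a+\beta z$ gives
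$$h^+=h^m+\gamma(t-h^m),\qquad\gamma=\frac{X+\beta z}{X+\beta^2},\qquad1-\gamma=\frac{\theta}{1+X/\beta^2}.$$
Hence $\|h^+\|^2=\|h^m\|^2+(X+\beta z)^2/(X+\beta^2)$. Taking $m=M$ proves (3). Equation (4) follows from the identity
$$X+z^2-\frac{(X+\beta z)^2}{X+\beta^2}=\frac{X(\beta-z)^2}{X+\beta^2}.$$

Next, $\langle\nabla_k-h^+,t\rangle=0$ and $\langle\nabla_k-h^+,h^m\rangle=\eta^m$. Therefore $\langle\nabla_k-h^+,h^+\rangle=(1-\gamma)\eta^m$, which gives (5). The same two identities show that the component of $\nabla_k-h^+$ along $t-h^m$ has length $|\eta^m|/\sqrt{X+\beta^2}$. Its component in the range of $P^m$ has length $\sigma^m$. This gives (6). ∎

## 3 The Memory Threshold of Linear UCB

Fix an accuracy $\varepsilon>0$, smaller than a suitable absolute constant. For a sufficiently small $c=c(\varepsilon)>0$, we work in the regime
$$\max\Big\{\frac1M,\ \frac Md,\ \frac\lambda M,\ M^2\delta\Big\}\le c.\tag{7}$$
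In Lemmas 3 and 4 and the proof of Theorem 1, $O(\cdot)$ hides absolute constants. There, $o(1)$ denotes a quantity bounded in magnitude by a function of $(\varepsilon,c)$ that vanishes as $c\to0$ with $\varepsilon$ fixed.

We use blocks of $n=\lceil M/\varepsilon^2\rceil$ rounds and put $\nu=n/d$. From (7),
$$\nu=o(1),\qquad\frac1M=o(1)\tau^2,\qquad n\delta=o(1)\nu\tau^2,\qquad\nu\tau^2=\frac{\pi^2n}{4M^2}=\Theta\Big(\frac1{\varepsilon^2M}\Big).\tag{8}$$

Two lemmas prepare the main theorem; both are proved in the appendices. The first says that drift, regularization, and random fluctuations barely perturb (4).

**Lemma 3.** *Let Assumptions 1 and 2 and (7) hold. With probability at least $1-4Ke^{-c\min\{M,d/M\}}$, the following hold for all $k\le K$ and all intervals $I\subseteq[1,K]$ of at most $n$ rounds.*

1. *$\beta_k^2=(1-o(1))U_k^2$, $\ \|h_k\|\le2U_k$, and $|z_k|=o(1)U_k$.*
2. *$|\eta_k^M|\le4M\delta U_k^2$ and $(\sigma_k^M)^2\le U_k^2/M$.*
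3. *$e^{-2\varepsilon}\le\prod_{j\in I}\theta_j\le e^{2\varepsilon}$.*
4. *$\xi_k=\|\nabla_k-P_k\nabla_k\|\,\zeta_k$, where $\big|\sum_{j\in I}\zeta_j^2-\nu\big|\le\varepsilon\nu$ whenever $|I|=n$.*

The second identifies the rate of forgetting. Once the estimate is not too small, this rate does not depend on its size.

**Lemma 4.** *On the event of Lemma 3, let $I=[k,k+n)$ with $k+n\le K$. Then*
$$\sum_{j\in I}q_j\le(1+O(\varepsilon))\,\nu\tau^2U_k^2.$$
*If*
$$a_j\ge\frac{2U_k^2}{\varepsilon M}\quad\text{for all }j\in I,\tag{9}$$
*then also $\sum_{j\in I}q_j\ge(1-O(\varepsilon))\,\nu\tau^2U_k^2$.*

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let Assumptions 1 and 2 and (7) hold, and let $K\ge d$. With probability at least $1-4Ke^{-c\min\{M,d/M\}}$, every $k\le K$ satisfies*
$$\|\nabla_k-h_k\|^2\le\big((1+\varepsilon)\tau^2+2e^{-k/(2d)}\big)U_k^2,\tag{10}$$
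$$\|\nabla_k-h_k\|^2\ge\min\big\{\|\nabla_k\|^2,(1-\varepsilon)\tau^2U_k^2\big\}-\frac{U_k^2}{cM}.\tag{11}$$
*On the same event, $\|g_k-h_k\|\le\varepsilon U_k$ and*
$$\Big|a_k+\|\nabla_k-h_k\|^2-\|\nabla_k\|^2\Big|\le\frac{U_k^2}M,\qquad\Big|r_k-\frac{a_k}{\sqrt{a_k+U_k^2}}\Big|\le\varepsilon U_k.\tag{12}$$

*Proof.* It suffices to prove the claims for small $\varepsilon$, with $O(\varepsilon)$ in place of $\varepsilon$. Work on the event of Lemma 3. The final assertions follow from
$$\|g_k-h_k\|^2=\|A_kh_k\|^2\le U_k^2-\beta_k^2,$$
$$\|\nabla_k-h_k\|^2=\|\nabla_k\|^2-a_k-2\eta_k^M,\qquad r_k=\frac{a_k+\beta_kz_k}{\sqrt{a_k+\beta_k^2}}.$$

Let $E_k=(\|\nabla_k\|^2-a_k)/U_k^2\le1$. Since $\|\nabla_k-P_k\nabla_k\|^2=\|\nabla_k-h_k\|^2-(\sigma_k^M)^2$, we have
$$\frac{\|\nabla_k-h_k\|^2}{U_k^2}=E_k+O(1/M),\qquad\frac{\|\nabla_k-P_k\nabla_k\|^2}{U_k^2}=E_k+O(1/M).\tag{13}$$
In particular, $E_k\ge-o(1)\tau^2$.

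*One block.* Let $I=[k,k+n)$ with $k+n\le K$, and scale so that $U_k=1$. By (3) and Assumption 1,
$$E_j=E_k-\sum_{i=k}^{j-1}(z_i^2-q_i)+O(n\delta)\qquad(k\le j\le k+n).\tag{14}$$
Young's inequality gives $z_j^2=(1+O(\varepsilon))\xi_j^2+O(M^2\delta^2/\varepsilon)$. Hence, by (8), (13), and part 4 of Lemma 3,
$$\sum_{j\in I}z_j^2=(1+O(\varepsilon))\sum_{j\in I}\big(E_j+o(1)\tau^2\big)\zeta_j^2+o(1)\nu\tau^2.$$
Together with (14) and Lemma 4, this yields
$$\max_{j\in I}|E_j-E_k|=O(\nu)\big(\max_{j\in I}|E_j|+\tau^2\big).$$
Since $\nu=o(1)$, it follows that $E_j=E_k+o(1)(|E_k|+\tau^2)$ on $I$. Substituting back, and using $|E_k|\le E_k+\tau^2$,
$$\sum_{j\in I}z_j^2=\nu E_k+O(\varepsilon)\,\nu(E_k+2\tau^2).\tag{15}$$
Insert (15) and Lemma 4 into (14). For an absolute constant $c_1\ge1$, we always have
$$E_{k+n}\le E_k-\nu\big[(1-c_1\varepsilon)E_k-(1+c_1\varepsilon)\tau^2\big],\tag{16}$$
$$E_j\ge(1-2\nu)E_k-c_1\nu\tau^2\qquad(k\le j\le k+n),\tag{17}$$
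and, when (9) holds,
$$E_{k+n}\ge E_k-\nu\big[(1+c_1\varepsilon)E_k-(1-c_1\varepsilon)\tau^2\big].\tag{18}$$

*Upper bound.* Iterating (16) from an index in $[1,n]$ gives
$$E_k\le\frac{1+c_1\varepsilon}{1-c_1\varepsilon}\,\tau^2+e^{-(k-n)/(2d)}.$$
With (8) and (13), this proves (10).

*Lower bound.* Put
$$F_k=\min\big\{\|\nabla_k\|^2/U_k^2,\ (1-3c_1\varepsilon)\tau^2\big\},\qquad G_k=F_k-E_k\le a_k/U_k^2.$$
Over a block, $F$ changes by $O(n\delta)=o(1)\nu\tau^2$. There are three cases.

- If $G_k\le0$, then (17) gives $G_j\le O(\nu\tau^2)$ for $k\le j\le k+n$. This covers the first block, because $a_1=0$.
- If $G_k>0$ and (9) holds, then (18) gives $E_{k+n}\ge E_k+c_1\varepsilon\nu\tau^2$. Hence $G_{k+n}\le G_k$.
- If $G_k>0$ and (9) fails, then $E_k\le\tau^2$. By (3), (15), and (8), $G_{k+n}\le a_{k+n}/U_{k+n}^2=O(\nu\tau^2)$.

By induction, $G_k\le O(\nu\tau^2)=O(1/(\varepsilon^2M))$ for every $k\le K$. With (13), this proves (11). ∎

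### 3.1 Understanding Theorem 1

The phase transition is easiest to see when $U_k$ is proportional to the gradient norm.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $U_k=\Lambda\|\nabla_k\|$ for a fixed $\Lambda\ge1$. Let $d\to\infty$ so that the left side of (7) tends to zero, $M/\sqrt d\to\mu\in[0,\infty]$, and $\log K/\min\{M,d/M\}\to0$. If $k_0/d\to\infty$, then, in probability and uniformly over $k_0\le k\le K$,*
$$\frac{r_k}{\|\nabla_k\|}\longrightarrow\frac{a_\star}{\sqrt{a_\star+\Lambda^2}},\qquad a_\star=\Big(1-\frac{\pi^2\Lambda^2}{4\mu^2}\Big)_+,$$
*where $a_\star=0$ for $\mu=0$.*

*Proof.* By (10), (11), and the first part of (12), $\|\nabla_k-h_k\|^2/\|\nabla_k\|^2\to1-a_\star$ and $a_k/\|\nabla_k\|^2\to a_\star$. Now apply the second part of (12). ∎

The regret in round $k$, divided by $\|\nabla_k\|$, therefore tends to $1-a_\star/\sqrt{a_\star+\Lambda^2}$. For $\Lambda=1$, the limiting cosine is zero when $M=1.5\sqrt d$ and about $0.62$ when $M=4\sqrt d$. It saturates at $1/\sqrt2$, so regret remains linear throughout this regime. Overestimating the gradient norm by a factor $\Lambda$ multiplies the required memory by $\Lambda$.

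One might expect the estimate to remain accurate whenever the drift across a window, $M\delta$, is small. In fact (10) can fail once $M^2\delta$ exceeds a constant.

**Proposition 1.** *Let $T\ge1$ be an integer, $400\sqrt T\le M<d$, and $k_0>M$. Fix a unit vector $e$ and let $U_k=2$. Let $\nabla_k$ equal $e$ until round $k_0$, move linearly to $e/2$ over the next $T$ rounds, and then remain constant, so that $\delta=1/(4T)$. For every $\lambda>0$ and every tie-breaking rule, some $k\in[k_0-M,k_0+T+M]$ has $\|\nabla_k-h_k\|>1/20$.*

*Proof.* Suppose not. Before this interval $h_k=P_ke$, and within it $\|h_k\|\le21/20$. All these rounds are therefore regular. Within the interval, $\|t_k\|^2<21/4$ and
$$\big|\rho_k-\|\nabla_k\|^2\big|\le|\langle\nabla_k,h_k-\nabla_k\rangle|+2|\langle\nabla_k-h_k,u_k\rangle|\le\tfrac3{20}.$$
Let $\ell=\lfloor M/2\rfloor$. For $k_0-\ell\le k\le k_0+T+\ell$, set $w_i=t_{k-i}-t_{k+i}$. By (2), $\langle w_i,w_j\rangle=\rho_{k+i}-\rho_{k-i}$ for $1\le i<j\le\ell$. Thus
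$$0\le\Big\|\sum_{i=1}^\ell w_i\Big\|^2\le21\ell-2\sum_{i=1}^\ell(\ell-i)(\rho_{k-i}-\rho_{k+i}).$$
Sum over $k$. For each $i$, the differences telescope to $2i$ terms before round $k_0$ minus $2i$ terms after round $k_0+T$. Their sum is at least $2i(\frac34-\frac3{10})$. Hence
$$\tfrac3{10}(\ell^3-\ell)\le21\ell(T+2\ell+1),$$
which is false because $\ell\ge199\sqrt T$. ∎

When $U_k$ is comparable to $\|\nabla_k\|$, our guarantee thus calls for $\sqrt d\lesssim M\lesssim\delta^{-1/2}$. This range is nonempty when $\delta\lesssim1/d$. A standard rotational invariance argument shows that faster drift defeats every method.

**Proposition 2.** *Let $\delta=2/T$ for a positive integer $T$. There is a random sequence satisfying Assumption 1, with $U_k=1$ and $\mathbb E\|\nabla_k\|^2\ge1/2$, on which every policy observing one unit directional derivative per round has $\mathbb E\,r_k^2\le4/(d\delta)$ for all $k$.*

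*Proof.* Take independent uniform unit vectors $v_0,v_1,\dots$, and set $\nabla_{iT+j}=(1-j/T)v_i+(j/T)v_{i+1}$ for $1\le j\le T$. Fix $i$, and condition on the other vectors and on the policy's randomness. The vector $v_i$ is measured in at most $2T$ adaptively chosen directions. After each measurement, its unobserved component is still isotropic, so its projection onto their span has expected squared norm at most $2T/d$. Thus $\mathbb E\langle v_i,s_k\rangle^2\le2T/d$ in each such round. Convexity of the square finishes the proof. ∎

## 4 Practical Considerations

The guarantees in [1] use either the exact gradient norm or a global bound on it. By Theorem 1, a fixed $U_k=U$ loses alignment once $\|\nabla_k\|<\tau U$, so $U_k$ should follow the gradient. This can be arranged using only observed quantities:
$$U_{k+1}=\begin{cases}(1-\delta)U_k&\text{if }k\ge12d\text{ and }\|h_k\|<U_k/2,\\(1+\delta)U_k&\text{otherwise.}\end{cases}\tag{19}$$

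**Corollary 2.** *Let $f$ be bounded below with $L$-Lipschitz gradient on $\mathbb R^d$, and let $d$ exceed an absolute constant. Take $c=c(1/100)$ from Theorem 1. Run Algorithm 1 under Assumption 2 with (19) and*
$$M=\lceil20\sqrt d\rceil,\quad0<\lambda\le1,\quad\delta=\frac c{M^2},\quad\alpha_k=\frac\delta{2L},\quad U_1\ge\|\nabla_1\|>0.$$
*There is $k_1=O(d\log(2U_1/\|\nabla_1\|))$ such that, for $K\ge2k_1$, with probability at least $1-4Ke^{-c\sqrt d/21}$,*
$$r_k\ge\frac{\|\nabla_k\|}{15}\quad(k_1\le k\le K),\qquad\min_{k\le K}\|\nabla_k\|^2=O\Big(\frac{dL\,(f(x_1)-\inf f)}K\Big).$$

*Proof.* Smoothness gives $\|\nabla_{k+1}-\nabla_k\|\le(\delta/2)\|\nabla_k\|$. Consider the process in which $U_{k+1}$ is the larger of (19) and $\|\nabla_{k+1}\|$. It satisfies Assumption 1 surely. On the event of Theorem 1, (10) gives $\|\nabla_k-h_k\|\le U_k/8$ for $12d\le k\le K$. Whenever (19) prescribes a decrease, we then have $\|\nabla_k\|\le5U_k/8$. The modification is therefore never active on this event, and the two processes coincide.

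At round $12d$, the ratio $\|\nabla_k\|/U_k$ is at least a constant multiple of its initial value. Afterward, whenever it is below $3/8$, rule (19) prescribes a decrease, and the ratio grows by a factor of at least $1+\delta/2$. It reaches $3/8$ by round $k_1$ and then stays above $1/3$. From then on, (12) gives $a_k\ge0.09U_k^2$ and $r_k\ge U_k/15$. Summing the inequality $f(x_k)-f(x_{k+1})\ge\alpha_kr_k^2/2$ proves the last claim. ∎

Hence the alignment condition of [1, Assumption 2] holds in every iteration after the transient, with a constant independent of $d$ and no auxiliary sketch. Uniformly random directions reach the same order of complexity with the larger stepsize $1/L$, although their alignment vanishes as $d$ grows.

## 5 Conclusions and Future Work

Sliding-window UCB stores information in the directions it selects. As a result, its memory threshold is $\frac\pi2\sqrt d$, and a window of this order follows the fastest drift that any policy can follow, up to a constant.

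Our analysis assumes exact directional derivatives, uniform tie-breaking, and $M\ll d$, and we have not tested how quickly the limits are approached. It does not cover the additional random columns used in the experiments of [1]. Proposition 1 concerns the estimate $h_k$; the regret when $M^2\delta$ is large remains undetermined.

## Appendix A: Proof of Lemma 3

*The event.* Call round $k$ *stable* if $\beta_j^2\ge U_j^2/2$ for all $j\le k$. This is decided before $u_k$ is drawn. In a stable round, $W_k^\perp$ has dimension $d_k=d-\min\{k-1,M\}$. Moreover, $\xi_k=\|\nabla_k-P_k\nabla_k\|\zeta_k$, where $\zeta_k$ is conditionally distributed as one coordinate of a uniform unit vector in $\mathbb R^{d_k}$. In other rounds, or if $\nabla_k\in W_k$, draw $\zeta_k$ independently from this law.

The $\zeta_k$ are then independent, with $\mathbb E\zeta_k^2=1/d_k$ and $\mathbb Ee^{t\zeta_k}\le e^{t^2/(2d_k)}$. Let $y_k=\xi_k/\beta_k$ in stable rounds and $y_k=0$ otherwise. This is a predictable multiple of $\zeta_k$, with coefficient at most $\sqrt2$. Consider the event that, for all $k\le K$,
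$$\max_{l\le n}\Big|\sum_{j=k}^{k+l-1}y_j\Big|\le\varepsilon,\qquad\Big|\sum_{j=k}^{k+n-1}\zeta_j^2-\nu\Big|\le\varepsilon\nu.$$
For each $k$, the maximal inequality for exponential supermartingales bounds the probability that the first condition fails by $2e^{-\varepsilon^2d/(8n)}$. The variables $d\zeta_j^2$ have mean $1+o(1)$ and bounded subexponential norm. Bernstein's inequality therefore bounds the probability that the second fails by $2e^{-c_0\varepsilon^2n}$, with $c_0>0$ absolute. A union bound gives the stated probability. We work on this event.

*The induction.* We show that every round $k\le K$ is stable and satisfies
$$\|h_k\|\le2U_k,\qquad|\eta_k^m|\le4M\delta U_k^2\quad(0\le m\le M).\tag{20}$$
This holds for $k=1$, where $h_1=0$. Assume it holds before round $k$. Over at most $n$ rounds, $U_j$ changes by a factor $1+o(1)$.

For $j<k$ we have $z_j/\beta_j=y_j+O(M\delta)$, and $nM\delta=o(1)$. On any interval $I\subseteq[1,k)$ of at most $n$ rounds, it follows that
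$$\sum_{j\in I}(z_j/\beta_j)^2=o(1),\qquad\sum_{j\in I}\log\theta_j=-\sum_{j\in I}y_j+o(1)\in[-2\varepsilon,2\varepsilon].\tag{21}$$

By (3), $a_k\le a_{k-1}+z_{k-1}^2$. Hence $\|h_j^m\|\le3U_k$ for all $m\le M$ and $k-M\le j\le k$. Unroll (5) back to $m=0$ or to round 1, where $\eta$ vanishes. By (21), every product of multipliers lies in $[0,e^{2\varepsilon}]$, so
$$|\eta_k^m|\le3e^{2\varepsilon}(1+o(1))M\delta U_k^2\le4M\delta U_k^2.$$
Then $a_k=\langle\nabla_k,h_k\rangle-\eta_k^M\le U_k\sqrt{a_k}+o(1)U_k^2$, which gives $\|h_k\|\le2U_k$. This proves (20).

For stability, we show that $\|h_k\|_{A_k}=o(1)U_k$. If $k\le M$, then (3) and (21) give $\|h_k\|_{A_k}^2\le a_k=o(1)U_k^2$. Otherwise, let $\bar t=M^{-1}\sum_{j\in J_k}t_j$. For $i<j$ in $J_k$, equations (2), (3), and (21) give
$$\langle h_k-t_i,h_k-t_j\rangle=a_k-\rho_j=a_k-a_j-\beta_jz_j\le o(1)U_k^2.$$
Also $\|h_k-t_j\|^2=O(U_k^2)$. Averaging over all pairs yields $\|h_k-\bar t\|^2=o(1)U_k^2$.

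Write $\bar t=Sw$, where $S$ has columns $s_j$ and $w_j=\|t_j\|/M$. Since $S^\top C_k^{-1}S\preceq I$,
$$\|\bar t\|_{A_k}^2\le\lambda\|w\|^2=O(\lambda/M)U_k^2=o(1)U_k^2.$$
Thus $\|h_k\|_{A_k}\le\|h_k-\bar t\|+\|\bar t\|_{A_k}=o(1)U_k$. Therefore $\beta_k^2=(1-o(1))U_k^2$, which closes the induction.

Now (21) holds for intervals in $[1,K]$, and only the bound on $\sigma_k^M$ remains. Unroll (6), using $\sqrt{(x+y)^2+z^2}\le\sqrt{x^2+z^2}+y$ for $x,y\ge0$. With (20), this gives $\sigma_k^M=O(M^{3/2}\delta)U_k$. Its square is at most $U_k^2/M$ by (7). ∎

## Appendix B: Proof of Lemma 4

Scale so that $U_k=1$.

*Removing the fluctuations.* For $\max(1,k-M)\le j\le k+n$, define $\Theta_j$ by $\Theta_k=1$ and $\Theta_{j+1}=\theta_j^2\Theta_j$. Put
$$x_j^m=X_j^m/\Theta_j,\qquad\kappa_j=\Theta_j/\beta_j^2,\qquad\psi_\kappa(x)=\frac x{1+\kappa x}.$$
Lemma 3 gives $|\log\Theta_j|\le4\varepsilon$ and $|\log\kappa_j|\le5\varepsilon$. Equation (4) becomes
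$$x_{j+1}^{m+1}=\psi_{\kappa_j}(x_j^m)-q_j/\Theta_{j+1}.\tag{22}$$
For $j\ge k$, let $Q_j=\sum_{i=k}^{j-1}q_i/\Theta_{i+1}$. It suffices to estimate $Q_{k+n}$, which is within a factor $e^{4\varepsilon}$ of $\sum_{j\in I}q_j$.

*A comparison principle.* The variables $Z_j^m=x_j^m+Q_j$ satisfy $Z_j^M=Q_j$ and
$$Z_{j+1}^{m+1}=\Psi_{\kappa_j}(Z_j^m,Z_j^M),\qquad\Psi_\kappa(z,z')=z'+\psi_\kappa(z-z').$$
Since $0\le\psi_\kappa'\le1$ on $[0,\infty)$, the map $\Psi_\kappa$ is nondecreasing in both arguments on $\{z\ge z'\}$. It is nonincreasing in $\kappa$.

For $\kappa>0$ and $0<\phi\le\pi/(2M+1)$, define
$$p_m=\cos\big((M+\tfrac12-m)\phi\big),\qquad Y^m=\frac1\kappa\Big(\frac{p_{m+1}}{p_m}-1\Big),\qquad\omega=\frac{2-2\cos\phi}\kappa.$$
If $p_0=0$, take $Y^0=\infty$ and $\psi_\kappa(\infty)=1/\kappa$. Then $Y^m\ge0$ for $0\le m\le M$, and $Y^M=0$. The identity $p_{m+2}=2\cos\phi\,p_{m+1}-p_m$ gives $Y^{m+1}=\psi_\kappa(Y^m)-\omega$. Hence, for any $b$,
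$$\bar Z_j^m=Y^m+\omega(j-k)+b$$
solves the same recursion as $Z$, with $\kappa_j$ replaced by $\kappa$.

Suppose that $Z_k^m\le\bar Z_k^m$ for all $m$, and that $\kappa_j\ge\kappa$ and $x_j^0\le Y^0$ for all $j\in I$. The inequality $Z_j^m\le\bar Z_j^m$ then propagates in $j$. For $m\ge1$ this follows from monotonicity, and for $m=0$ from $Z_j^0=x_j^0+Z_j^M$. Consequently $Q_{k+n}\le\omega n+b$. If all three hypotheses are reversed, so is the conclusion.

*Upper bound.* Take $\kappa=e^{-5\varepsilon}$ and $\phi=\pi/(2M+1)$. Then $p_m=\sin(m\phi)$ and $Y^0=\infty$. For $1\le m\le M$,
$$\kappa Y^m=\cos\phi-1+\sin\phi\cot(m\phi)\ge\frac1m-O(1/M).$$
On the other hand, $x_k^m\le1/(\kappa m)$. This follows by iterating (22), using $q_j\ge0$, $x_1^m=0$, $\psi_\kappa\le1/\kappa$, and $\psi_\kappa(1/(\kappa m))=1/(\kappa(m+1))$. The comparison therefore applies with $b=O(1/M)$. By (8),
$$Q_{k+n}\le\omega n+O(1/M)=(1+O(\varepsilon))\nu\tau^2.$$

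*Lower bound.* Take $\kappa=e^{5\varepsilon}$ and $\phi=(1-\varepsilon)\pi/(2M+1)$. For $0\le m\le M$ we have $p_m\ge p_0=\sin(\varepsilon\pi/2)\ge\varepsilon$ and $p_{m+1}-p_m\le\phi$. Hence $Y^m\le2/(\kappa\varepsilon M)$. By (9), $x_j^0=a_j/\Theta_j\ge Y^0$ on $I$. With $b=-2/(\varepsilon M)$, we also have $Z_k^m\ge0\ge\bar Z_k^m$. The reversed comparison and (8) give
$$Q_{k+n}\ge\omega n-\frac2{\varepsilon M}=(1-O(\varepsilon))\nu\tau^2.\qquad∎$$
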